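# Connectome Smoothing with Unknown Rank and Weak Signals: Exact Relative Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean of a population of brain networks must often be estimated from a handful of large graphs. A standard way to reduce the variance is to truncate the eigendecomposition of the sample mean. Tang et al. computed the entry-wise relative efficiency of this estimator for a fixed positive definite stochastic blockmodel, with dimension equal to the number of blocks. In practice the rank is unknown, the dimension is overestimated, and some eigenvalues of the mean are comparable to the noise. We determine the entry-wise relative efficiency for every dimension from the rank up to the number of vertices. The block matrix may be indefinite, singular or arbitrarily close to singular, and the sample size and density may vary with the number of vertices. Each superfluous dimension has an explicit cost, which differs between blocks. For a fixed blockmodel, the asymptotic relative efficiency vanishes at all vertex pairs exactly when the dimension is at least the rank and is sublinear. These results follow from a formula for the loss on arbitrary submatrices, which also covers full-rank means and data-driven dimensions.

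## 1 Introduction

A connectome study typically records $M$ graphs on a common set of $N$ brain regions, with $M$ much smaller than $N$. Their average $\bar A$ is unbiased for the mean graph $P$, but noisy. Keeping only $d$ terms of its eigendecomposition reduces the variance, and one would like to know the gain at each pair of regions.

Tang et al. [1] answered this question for a stochastic blockmodel (SBM) with $K$ blocks, memberships $\tau$ and proportions $\rho$. Suppose that the block matrix $B$ is fixed and positive definite, $M$ is fixed, and $d=K$. Their main theorem gives the ratio of the two mean squared errors as

$$\mathrm{RE}_{ij}\approx\frac{1/\rho_{\tau_i}+1/\rho_{\tau_j}}{N}.\tag{1}$$

The requirement $d=\operatorname{rank}(B)=K$ is restrictive. The selection rules used in [1] are tuned to overestimate the rank, and the connectome means examined there have slowly decaying spectra. In both situations the estimator retains eigenvectors that are not separated from the noise. The central limit theorem [2] behind (1) does not describe such eigenvectors.

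We compute the relative efficiency for all $d\ge\operatorname{rank}(B)$, with no lower bound on the nonzero singular values of $B$. For example, in the setting of (1), taking $K\le d=o(N)$ adds $(d-K)c_{\tau_i\tau_j}$ to the numerator, where $c_{st}$ comes from a concave maximization in $K$ variables. Weak eigenvalues change (1) even when $d=K$, and we compute this change too. For general independent edge models of sublinear effective rank we obtain the corresponding formulas on every submatrix, under a regularity condition on the variances.

The limit theory of [2] has been extended to indefinite and singular models [3, 4], to logarithmic degrees [5], to entries of low-rank estimates [6], and to kernels of infinite rank [7]. Heterogeneous noise is studied further in [8]. These results concern eigenvectors separated from the noise. Without that separation, [9, 10] bound the Frobenius risk up to constants. The closest work on an overestimated dimension is by Taing and Levin [11]. They bound the row-wise error of the embedding, assuming a doubly stochastic variance matrix, which binary networks generally do not have.

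Exact losses of spectral denoisers are known for fixed rank and homogeneous or invariant noise [12, 13, 14], including losses on submatrices [15]. For unequal variances, the noise spectrum is described in [16], and outliers and their overlaps with the signal in [17, 18, 19]. The distribution of eigenvector mass is studied in [20] in the bulk, and in [21] at the edge of Wigner matrices. To our knowledge, the exact risk of truncation was not known for unequal variances once the cut reaches the noise spectrum.

Several of our tools are borrowed. The tree operator below is the Fock space model of an operator-valued semicircular element [22]. The variational formula for its edge comes from [23, 24], and we use the concentration inequality of [25]. Reading off overlaps from the top eigenvalue of a perturbed matrix is a device used in [18].

## 2 Statistical Connectome Models

We observe iid symmetric binary matrices $A^{(1)},\dots,A^{(M)}$ with zero diagonals. Limits are taken as $N\to\infty$. Parameters may depend on $N$ unless they are called fixed.

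### 2.1 Independent Edge Model

The entries $A^{(m)}_{ij}$, $i<j$, are independent $\mathrm{Bern}(P_{ij})$ variables. The matrix $P$ is symmetric, and its unobserved diagonal is supplied by the model. We assume throughout that, for a fixed $\kappa\ge1$ and some density $p\in(0,1]$,

- **(A1)** $p/\kappa\le P_{ij}(1-P_{ij})$ and $P_{ij}\le\kappa p$ for all $i,j$;
- **(A2)** $MNp/\log^4N\to\infty$ and $Mp/N\to0$.

Put

$$\sigma^2=\frac{Np}{M},\qquad \Theta=\frac P\sigma,\qquad S_{ij}=\frac{P_{ij}(1-P_{ij})}{Np}.\tag{2}$$

Then $1/(\kappa N)\le S_{ij}\le\kappa/N$. The eigenvalues $\theta_a$ of $\Theta$ measure the signal in units of the noise. The largest one tends to infinity.

### 2.2 Random Dot Product Graph

In a random dot product graph (RDPG), $P=XX^\top$ for a matrix $X$ of latent positions, on which we condition. We also allow the indefinite inner products of [3].

### 2.3 Stochastic Blockmodel

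Here $P_{ij}=B_{\tau_i\tau_j}$ for a symmetric $K\times K$ matrix $B$, with $K$ fixed. We condition on $\tau$, and assume that the fraction $\rho_s$ of vertices in each block $s$ is bounded away from zero. Write $\beta_{st}=B_{st}(1-B_{st})$. A fixed $B$ with entries in $(0,1)$ satisfies (A1) and (A2) with $p=1$ whenever $M=o(N)$.

## 3 Estimators

### 3.1 Element-wise Sample Mean

The average $\bar A=M^{-1}\sum_mA^{(m)}$ has mean squared error $\sigma^2S_{ij}$ at each pair $i\ne j$.

### 3.2 Low-Rank Estimator

Let $\tilde P_d$ keep $d$ terms of the eigendecomposition of $\bar A$, chosen by one of two rules.

- The *positive rule* of [1] keeps the algebraically largest eigenvalues. Whenever it is used, we assume $P\succeq0$.
- The *magnitude rule* keeps the eigenvalues of largest modulus, and needs no such assumption.

Our results hold for both rules. Ties are broken by a fixed procedure applied after a uniformly random relabeling of the vertices.

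## 4 Theoretical Results

Define $\mathrm{MSE}_{ij}(d)=\mathbb E(\tilde P_d-P)_{ij}^2$ and $\mathrm{RE}_{ij}(d)=\mathrm{MSE}_{ij}(d)/(\sigma^2S_{ij})$. Our formulas involve three deterministic objects.

**The noise edge.** Let

$$\lambda=\max_{w\ge0,\ \sum_iw_i=1}\ 2\sum_i\sqrt{w_i(Sw)_i}.\tag{3}$$

The maximizer $w$ is unique (Lemma A.1). We write $w(I)=\sum_{i\in I}w_i$.

**The outlier term.** Take a Hilbert space with an orthonormal basis indexed by the words $i_0\cdots i_k$ over $[N]$, $k\ge0$. Such a word has *depth* $k$ and *label* $i_k$. Identify $\mathbb R^N$ with depth zero, and extend $\Theta$ by zero. Let $\Pi_I$ project onto the words with label in $I$, and set

$$Le_{i_0\cdots i_k}=\sum_j\sqrt{S_{i_kj}}\,e_{i_0\cdots i_kj},\qquad T=L+L^\top.$$

Thus $T$ attaches a separate weighted tree to each vertex. It satisfies $\|T\|\le\lambda$. The eigenvalues $z_1,\dots,z_q$ of $\Theta+T$ outside $[-\lambda,\lambda]$ are the *outliers*, and $q\le\operatorname{rank}(P)$. With $v_a$ the corresponding orthonormal eigenvectors, define

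$$\psi_{ij}=\Big\|\Pi_i\Big(\sum_{a\le q}z_av_av_a^\top-\Theta\Big)\Pi_j\Big\|_F^2.\tag{4}$$

This has a finite-dimensional expression. The functions $m_i(z)=\langle e_i,(z-T)^{-1}e_i\rangle$ solve the quadratic vector equation $1/m(z)+Sm(z)=z$, where operations on vectors are entry-wise. The outliers and the depth-zero parts $u_a$ of the $v_a$ are the nontrivial solutions of $\Theta u_a=u_a/m(z_a)$. Put $\gamma_{ab}=(1-\operatorname{diag}(m(z_a)m(z_b))S)^{-1}(u_au_b)$. The normalization is $\sum_i\gamma_{ab}(i)=\delta_{ab}$, and

$$\psi_{ij}=\sum_{a,b}z_az_b\gamma_{ab}(i)\gamma_{ab}(j)-2\Theta_{ij}\sum_az_au_a(i)u_a(j)+\Theta_{ij}^2.\tag{5}$$

In an SBM all these vectors are constant on blocks, so the computation is $K$-dimensional.

**The bulk term.** Let $\mu_i$ be the spectral measure of $T$ at $e_i$, and let $\mu=N^{-1}\sum_i\mu_i$, which has a density. Choose a set $\mathcal K_d$ with $\mu(\mathcal K_d)=d/N$, of the form $\{x>t\}$ for the positive rule and $\{|x|>t\}$ for the magnitude rule. Define

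$$h_d(x)=x\mathbf 1\{x\in\mathcal K_d\},\qquad\phi_{ij}(d)=\|\Pi_jh_d(T)e_i\|^2.$$

### 4.1 SBM

**Lemma 4.1.** *In any SBM satisfying (A1) and (A2), for $i\ne j$,*

$$\frac{\mathrm{MSE}_{ij}(d)}{\sigma^2}=\begin{cases}\psi_{ij}+(d-q)\lambda^2w_iw_j+o(d/N^2),& q\le d=o(N),\\ \phi_{ij}(d)+o(1/N),&q\le d\le N.\end{cases}$$

For a closed form, let $Q$ be the orthogonal projection onto the range of $\operatorname{diag}(\rho)^{1/2}B$. Let $\lambda_B$ be the maximum of $2\sum_s\sqrt{\rho_s\omega_s(\beta\omega)_s}$ over probability vectors in $\mathbb R^K$, and let $\omega$ be the maximizer.

**Theorem 4.2.** *In the setting of Lemma 4.1, let $r=\operatorname{rank}(B)$, $s=\tau_i$ and $t=\tau_j$.*

*(a) For $r\le d\le N$, $\mathrm{RE}_{ij}(d)=\phi_{ij}(d)/S_{ij}+o(1)$. For $r\le d=o(N)$,*

$$\mathrm{RE}_{ij}(d)=\frac{\psi_{ij}+(d-q)\lambda^2w_iw_j}{S_{ij}}+o(d/N).$$

*(b) Suppose that the smallest nonzero singular value of $B$, multiplied by $\sqrt{MN/p}$, tends to infinity. Then for $r\le d=o(N)$,*

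$$N\cdot\mathrm{RE}_{ij}(d)=\sum_{k=1}^K\Big(\frac{Q_{sk}^2\beta_{kt}}{\rho_s\beta_{st}}+\frac{Q_{tk}^2\beta_{ks}}{\rho_t\beta_{st}}\Big)+(d-r)\frac{\lambda_B^2\,\omega_s\omega_t}{\rho_s\rho_t\beta_{st}}+o(d).\tag{6}$$

*(c) For fixed $B$, $\max_{i\ne j}\mathrm{RE}_{ij}(d)\to0$ if and only if $d=o(N)$ and $d\ge r$ for all large $N$.*

All proofs are in Appendix A. If $r=K$, then $Q$ is the identity and the sum in (6) equals $1/\rho_s+1/\rho_t$. Formula (1) is thus the case $d=r=K$. For fixed $B$ we may also average (6) over iid memberships, because the error is uniform over proportions bounded away from zero, and other proportions are exponentially unlikely.

If $\beta$ is constant, each superfluous dimension adds $4$ to the scaled relative efficiency. In general the cost is uneven. The model simulated in [1] has $B_{11}=0.42$, $B_{12}=0.2$, $B_{22}=0.7$ and equal blocks. Here $\omega_1\approx0.587$ and $\lambda_B\approx0.882$, which gives the following values.

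| Blocks | $(1,1)$ | $(1,2)$ | $(2,2)$ |
|---|---|---|---|
| Limit of $N\cdot\mathrm{RE}$ at $d=2$ | 4 | 4 | 4 |
| Cost of each further dimension | 4.40 | 4.71 | 2.53 |

A single extra dimension more than doubles the error between the blocks. Moreover, the singular value threshold $0.7\sqrt{N/M}$, used for the data in [1], lies below the edge $0.882\sqrt{N/M}$ of this model. It would select a dimension of order $N$, and the relative efficiency of the truncation would not tend to zero.

Part (a) covers nearly singular $B$. Take equal blocks, $d=2$, $B_{11}=B_{22}=b+\delta$ and $B_{12}=b-\delta$, where $\delta=\theta\sqrt{b(1-b)/(MN)}$ and $b,\theta$ are fixed. Choose $p$ so that the rows of $S$ sum to one. Then $\lambda=2$, and each $\theta_a>1$ gives $z_a=\theta_a+1/\theta_a$ and $\|u_a\|^2=1-\theta_a^{-2}$, as for homogeneous noise [13]. Substitution in (5) yields

$$N\cdot\mathrm{RE}_{ij}(2)\to\begin{cases}6+\theta^2,&0\le\theta\le1,\\4+3/\theta^2,&\theta>1.\end{cases}$$

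The value $4$ in (1) is the limit as $\theta\to\infty$.

The upper bound on $M$ in (A2) cannot be dropped. If $B$ is fixed and invertible, $M/N\to\alpha\in(0,\infty)$ and $\tau_i=\tau_j=s$, the missing diagonal causes a bias, and

$$N\cdot\mathrm{RE}_{ij}(K)\to\frac2{\rho_s}+\frac{\alpha B_{ss}}{\rho_s^2(1-B_{ss})}.\tag{7}$$

### 4.2 RDPG

Beyond the SBM we require that $w$ not concentrate on a few vertices:

- **(A3)** $\max_iw_i\le\kappa/N$.

After enlarging $\kappa$, this holds in each of the following cases.

1. The model is an SBM.
2. The ratio $\max S_{ij}/\min S_{ij}$ is at most a constant below $2$. It suffices that all $P_{ij}\in[0.15,0.85]$.
3. $P_{ij}=k(X_i,X_j)$ for a fixed Lipschitz kernel with values in $(0,1)$ on a compact metric space, and the $X_i$ are iid from a law giving mass at least $ct^2$ to each ball of radius $t\le1$. Here (A3) holds almost surely for large $N$.

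**Proposition 4.3.** *Assume (A1)–(A3). Let $P$ have rank $r=o(N)$, let $H$ project onto its range, and suppose that the smallest nonzero $|\theta_a|$ tends to infinity. For $r\le d=o(N)$ and any $I,J\subset[N]$,*

$$\sum_{I\times J}\frac{\mathrm{MSE}_{ij}(d)}{\sigma^2}=\sum_{I\times J}\sum_k\big(H_{ik}^2S_{kj}+H_{jk}^2S_{ki}\big)+(d-r)\lambda^2w(I)w(J)+o(d).$$

No bound on the coherence or the condition number of $P$ is needed.

### 4.3 Generalizations

The preceding results follow from a theorem in which $P$ may have full rank. Its only spectral assumption is on the effective rank:

- **(A4)** $r_*:=\sum_a\min(\theta_a^2,1)=o(N)$.

Since $r_*\le\operatorname{rank}(P')+\|P-P'\|_F^2/\sigma^2$ for every $P'$, this holds for bounded $M$ and any fixed continuous kernel on a compact space with values in $(0,1)$. Define the loss on a submatrix by

$$\mathcal L_d(I,J)=\sigma^{-2}\sum_{I\times J}(\tilde P_d-P)_{ij}^2.$$

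**Theorem 4.4.** *Assume (A1)–(A4). Then $q\le\kappa^2r_*$, and the following hold for any deterministic $I,J\subset[N]$.*

*(a) If $q\le d_N=o(N)$, then*

$$\mathbb E\max_{q\le d\le d_N}\frac{\big|\mathcal L_d(I,J)-\sum_{I\times J}\psi_{ij}-(d-q)\lambda^2w(I)w(J)\big|}{d+r_*}\to0.$$

*For $I=J=[N]$, the predicted loss is of exact order $d+r_*$.*

*(b) $\mathbb E\max_{q\le d\le N}\big|\mathcal L_d(I,J)-\sum_{I\times J}\phi_{ij}(d)\big|=o(N)$.*

The maxima are inside the expectations, so the formulas apply to any data-driven dimension in these ranges.

## 5 Discussion

Low-rank smoothing keeps its advantage when the rank is overestimated, at a price that is linear in the excess as long as $d=o(N)$. The vector $w$ says which vertices pay this price, and it depends only on the edge variances.

Our results have four limitations. We do not give a formula for $d<q$. Outside the SBM we describe submatrices rather than single entries. The degree condition in (A2) is stronger than the logarithmic one under which [5] treats the correctly specified dimension. Finally, like the theorem in [1], our results concern the truncation itself, without diagonal augmentation or clipping.

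## A Proofs for Theory Results

Write $\|\cdot\|_1$ for the nuclear norm, and $[x]$ for multiplication of each word by the value of $x$ at its label. Let $\Gamma_k$ project onto depths at most $k$. The constants $c,C>0$ do not depend on $N$. Put

$$W=(\bar A-\mathbb E\bar A)/\sigma,\qquad Y_W=\bar A/\sigma=\Theta+W+D,\qquad Y_T=\Theta+T.$$

Here $D=-\operatorname{diag}(\Theta)$ has norm at most $\kappa\sqrt{Mp/N}=o(1)$. The letter $Z$ stands for either $W$ or $T$.

### A.1 Outline for Main Theorems

We compare the sample with the tree. The retained eigenvectors fall into two groups. Those separated from $\pm\lambda$ are captured by a smooth function of $Y_Z$, and give the same loss in the two models (Lemma A.4). Those near $\pm\lambda$ each add $\lambda^2w(I)w(J)$, with no interaction with the first group (Lemma A.5). The sample has $d-q$ more vectors in the second group than the tree, up to a negligible error. This argument never requires locating an individual eigenvalue near the edge.

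We use the following published inequality. It is the sharp matrix concentration theorem of [25, Section 2.3.2], combined with Lehner's formula [23] in the form [18, (1.6)].

**Concentration inequality.** *Let $F_0$ be a deterministic symmetric $n\times n$ matrix. Let $F$ be a sum of independent centered symmetric matrices of norm at most $R$. Put $\varsigma^2=\|\mathbb EF^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $F$. For deterministic $x\succ0$ and $t\ge0$, with probability at least $1-2ne^{-t}$,*

$$\lambda_{\max}(F_0+F)\le\lambda_{\max}(F_0+x^{-1}+\mathbb E[FxF])+C\big\{\sqrt{v\varsigma}\log^{3/4}n+v\sqrt t+(R\varsigma^2t^2)^{1/3}+Rt\big\}.$$

### A.2 Proof Details

We assume (A1)–(A4) until Theorem 4.4 is proved, except where stated.

**Lemma A.1.** *Under (A1) alone, the maximizer in (3) is unique and positive, and $m=\sqrt{w/Sw}$ satisfies*

$$1/m+Sm=\lambda,\qquad Sw=w/m^2.\tag{8}$$

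*Under (A3) the following also hold.*

*(i) $\lambda,m_i,Nw_i\in[c,C]$. Moreover $\lambda\pm T\succeq[1/m]\Gamma_0\succeq\Gamma_0/\kappa$, and $\lambda\pm T\succeq c_k\Gamma_k$ for each $k$.*

*(ii) $\|(\lambda+\varepsilon\pm T)^{-1}y\|^2\ge c\varepsilon^{-1/2}\|y\|^2$ for $y\in\mathbb R^N$ and $0<\varepsilon\le1$.*

*(iii) $\mu$ has density at most $C$, and $\mu((\lambda-\delta,\lambda])\ge c_\delta>0$ for each $\delta>0$.*

*Proof.* At a point with a zero coordinate the objective has infinite inward derivative, so every maximizer is positive. The Lagrange condition says that $1/m+Sm$ is constant. Pairing with $w$ identifies the constant as $\lambda$. For any probability vector $w'$,

$$\lambda=\sum_i\big(w'_i/m_i+m_i(Sw')_i\big)\ge2\sum_i\sqrt{w'_i(Sw')_i}.$$

Equality forces $w'=m^2Sw'$, so $w'=w$ by the Perron–Frobenius theorem.

(i) The uniform vector and Cauchy–Schwarz give $2/\sqrt\kappa\le\lambda\le2\sqrt\kappa$. By (8) and (A3), $1/\lambda\le m_i\le\kappa$ and $w_i\ge c/N$. Since $L^\top[x]L=[Sx]$,

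$$\langle v,(\lambda-T)v\rangle=\|[m]^{-1/2}g\|^2,\qquad g=v-[m]Lv.$$

The operator $L$ raises the depth, so $\Gamma_kv=\Gamma_k\sum_{l\le k}([m]L)^lg$. This proves the bounds for $\lambda-T$. Conjugation by $(-1)^{\text{depth}}$ changes $T$ into $-T$.

(ii) Removing a root and taking a Schur complement gives $1/m(z)+Sm(z)=z$. Let $x=m(\lambda+\varepsilon)$. By (i), $c\le x_i\le m_i$. Subtract (8) from the equation for $x$ and pair with $w$:

$$\varepsilon=\sum_iw_i\frac{(m_i-x_i)^2}{x_im_i^2}.$$

Hence $N^{-1}\sum_i(m_i-x_i)\le C\sqrt\varepsilon$, and $0\le1/x-1/m=\varepsilon+S(m-x)\le C\sqrt\varepsilon$.

The numbers $h_i=\|(\lambda+\varepsilon-T)^{-1}e_i\|^2=-m_i'(\lambda+\varepsilon)$ satisfy $h/x^2-Sh=1$. Pairing with $w$ again,

$$1=\sum_iw_ih_i(x_i^{-2}-m_i^{-2})\le C\sqrt\varepsilon\,N^{-1}\sum_ih_i.$$

Thus $h_i\ge x_i^2(Sh)_i\ge c\varepsilon^{-1/2}$. Different roots lie in different trees, so (ii) follows.

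(iii) For $\operatorname{Im}z>0$ put $a=N^{-1}\sum_i|\operatorname{Im}m_i(z)|$. The vector equation gives $|1/m_i(z)|\ge a/\kappa$. Hence $a\le\sqrt\kappa$, and Stieltjes inversion bounds the density. By (ii),

$$c\varepsilon^{-1/2}\le\delta^{-2}+\varepsilon^{-2}\mu((\lambda-\delta,\lambda]).$$

Take $\varepsilon$ small in terms of $\delta$. ∎

Part (i) and the min–max principle give

$$\#\{a:|\theta_a|>2\lambda\}\le q\le\#\{a:|\theta_a|>1/\kappa\}\le\kappa^2r_*.\tag{9}$$

*Proof of (5).* For real $|z|>\lambda$ we have $|m(z)|<m$, and $\operatorname{diag}(m^2)S$ has spectral radius one by (8). The series below therefore converge. The factorization

$$z-T=(1-L^\top[m(z)])\,[1/m(z)]\,(1-[m(z)]L)$$

gives $(z-T)^{-1}y=\sum_k([m(z)]L)^k[m(z)]y$ for $y\in\mathbb R^N$. So $(z_a-T)v_a=\Theta u_a$ is equivalent to $u_a=m(z_a)\Theta u_a$ together with $v_a=\sum_k([m(z_a)]L)^ku_a$. Summing over depths yields $\langle v_a,\Pi_iv_b\rangle=\gamma_{ab}(i)$. Now expand the square in (4). ∎

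**Lemma A.2.** *Every moment of $\|W\|$ is bounded. Let $b=\mathbf 1_I-w(I)\mathbf 1$. For each fixed $t$ with $|t|\le c$,*

$$\pm Z+t[b]\preceq\lambda+Ct^2+o_P(1),\qquad\begin{pmatrix}Z&t[b]\\t[b]&-Z\end{pmatrix}\preceq\lambda+Ct^2+o_P(1).$$

*Proof.* Let $\Xi=\operatorname{diag}(1,-1)$, and let $x_1,\dots,x_N$ be deterministic positive definite $2\times2$ matrices. Put $y_i=x_i^{-1}+\sum_jS_{ij}\Xi x_j\Xi$. We claim that

$$\Xi\otimes Z\preceq[y]+o_P(1).\tag{10}$$

For $T$, the difference $[y]-\Xi\otimes T$ equals $F^\top F$ with $F=[x]^{-1/2}-[x]^{1/2}(\Xi\otimes L)$.

For $W$, apply the concentration inequality with $F_0=-[y]$, $F=\Xi\otimes W$ and test matrix $[x]$. Its first term is nonpositive. The parameters satisfy $\varsigma\le C$, $v\le CN^{-1/2}$ and $R\le(MNp)^{-1/2}$. With deviation parameter $2\log N$, the remainder is $o(1)$ by (A2). Taking each $x_i$ to be the identity and integrating the tail bounds the moments of $\|W\|$.

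Next, $\mathsf K_{ij}=m_i^2S_{ij}w_j/w_i$ is a stochastic matrix with entries at least $c/N$. Its stationary law is proportional to $w^2/m^2$, under which $m^2b/w$ has mean zero. By Doeblin's contraction, the vectors

$$h^\pm=w\sum_{k\ge0}(\pm\mathsf K)^k(m^2b/w)$$

have bounded entries. They solve $h^\pm/m^2\mp Sh^\pm=b$.

If $x_i$ is $m_i+th_i^+$ times the identity, then $y_i$ is $\lambda-tb_i+O(t^2)$ times the identity. If $x_i$ has diagonal entries $m_i$ and off-diagonal entries $th_i^-$, then $y_i$ has diagonal entries $\lambda+O(t^2)$ and off-diagonal entries $-tb_i+O(t^2)$. These two choices in (10) give the two assertions. ∎

**Lemma A.3.** *Let $F(Z)$ be a fixed product of factors $Z,\Pi_I,\Pi_J$. Uniformly over deterministic $U\in\mathbb R^{N\times s}$ with orthonormal columns,*

$$\mathbb E\|U^\top F(W)U-U^\top F(T)U\|_F^2\le s\{C_Fs/N+o(1)\}.$$

*Proof.* Rosenthal's inequality and (A2) give $\mathbb E|W_{ij}|^k=o(1/N)$ uniformly, for each $k\ge3$.

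*Bias.* Expand the entries of $\mathbb EF(W)$ as sums over walks. Only walks using each edge at least twice contribute. From a given starting point, a pattern with $v$ vertices and $e$ edges has at most $N^{v-1}$ labelings. Each has weight $O(N^{-e})$, and weight $o(N^{-e})$ if some edge is used more than twice. Since $v-1\le e$, all patterns except doubly traversed trees contribute $o(1)$ to each absolute row sum, and likewise to each column sum.

The doubly traversed trees give the diagonal matrix $(\langle e_i,F(T)e_j\rangle)_{ij}$, except that $T$ also allows repeated labels. These contribute $O(1/N)$ to each diagonal entry. By Schur's test the bias has operator norm $o(1)$, so it contributes $o(s)$.

*Variance.* Resample $W_{ij}$ as $W'_{ij}$. By exchangeability, the Efron–Stein sum may be restricted, at the cost of a factor two, to the event $|W'_{ij}|\ge|W_{ij}|$. On this event the increment has modulus at most $2|W'_{ij}|$, which is independent of $W$.

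Let $\ell_i$ be the sum of $\|U^\top F_1(W)e_i\|^2$ over prefixes $F_1$ of $F$ and of $\|e_i^\top F_2(W)U\|^2$ over suffixes $F_2$, including the empty ones. Write $\xi$ for quantities of the form $C_F(1+\|W\|)^{C_F}$. Then $\ell_i\le\xi$ and $\sum_i\ell_i\le\xi s$.

Expand the change in $U^\top F(W)U$ in powers of the increment. The linear term has squared Frobenius norm at most $C_F|W'_{ij}|^2\ell_i\ell_j$. A term of order $k\ge2$ has squared norm at most $\xi|W'_{ij}|^{2k}(\ell_i+\ell_j)$. Taking expectations and summing over $i<j$ gives $C_Fs^2/N+o(s)$. ∎

**Reduction to a fixed outcome.** Let $\Theta_\varepsilon=U\Omega U^\top$ be the part of $\Theta$ with eigenvalues of modulus above $\varepsilon$. For fixed $\varepsilon\le1$, its rank is $s\le r_*/\varepsilon^2=o(N)$.

We will prove convergence in probability by the subsequence criterion. Every subsequence has a further one along which $\lambda$ converges and the following hold almost surely:

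- Lemma A.2 holds with error $o(1)$, for $I$, $J$ and all small rational $t$. In particular, $\|W\|\le\lambda+o(1)$.
- $\|U^\top F(W)U-U^\top F(T)U\|_F=o(\sqrt s)$ for every $F$ and every rational $\varepsilon\in(0,1]$.
- $\operatorname{tr}F(W)=\sum_i\langle e_i,F(T)e_i\rangle+o(N)$ for every $F$. This uses Lemma A.3 with $U=e_i$.

Fix such a subsequence and outcome, and take $\varepsilon$ and $t$ rational from now on. Cutoff functions are defined using the limit of $\lambda$, so they do not depend on $N$.

By polynomial approximation, $F$ may also contain fixed functions of $Z$ that are continuous near $[-\lambda,\lambda]$. The third property and Lemma A.1(iii) show that the spectral distribution of $W$ is within $o(1)$ of $\mu$ in Kolmogorov distance. The same holds for $Y_W$, because for every $\varepsilon$ it differs from $W$ by a matrix of rank $o(N)$ plus one of norm at most $\varepsilon+o(1)$.

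Define $\mathcal B(F,F')=\operatorname{tr}(\Pi_IF\Pi_JF')$ and $\mathcal B(F)=\mathcal B(F,F)$. Then $|\mathcal B(F,F')|\le\|F\|_1\|F'\|$. On symmetric operators $\mathcal B$ is symmetric, and $\mathcal B(F)=\|\Pi_IF\Pi_J\|_F^2$.

For $0<\eta\le1$, choose a smooth even $\chi_\eta$ with values in $[0,1]$, equal to $0$ for $|x|\le\lambda+\eta$ and to $1$ for $|x|\ge\lambda+2\eta$. Put $f(x)=x\chi_\eta(x)$ and $E_Z=f(Y_Z)-\Theta$. Since $|x-f(x)|\le\lambda+2$, we have $\|E_Z\|\le C$ uniformly in $\eta$.

**Lemma A.4.** *For fixed $\eta$,*

$$\operatorname{tr}\chi_\eta(Y_W)-\operatorname{tr}\chi_\eta(Y_T)=o(r_*),\qquad\mathcal B(E_W)-\mathcal B(E_T)=o(r_*).$$

*Proof.* By the Helffer–Sjöstrand formula, each $g\in C_c^\infty(\mathbb R)$ has a representation

$$g(x)=\int\frac{\nu_g(d\zeta)}{\zeta-x},\qquad\int|\operatorname{Im}\zeta|^{-2}\,d|\nu_g|<\infty,\tag{11}$$

where $\nu_g$ is a compactly supported complex measure. In particular, $g$ is Lipschitz for the operator norm.

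First replace $Y_Z$ by $Y_Z^\varepsilon=\Theta_\varepsilon+Z$. With $G=(\zeta-Z)^{-1}$,

$$\Delta_Z(\zeta):=(\zeta-Y_Z^\varepsilon)^{-1}-G=GU\,C_Z\,U^\top G,\qquad C_Z=(\Omega^{-1}-U^\top GU)^{-1}.\tag{12}$$

Taking imaginary parts gives $\|C_Z\|\le(|\zeta|+\|Z\|)^2/|\operatorname{Im}\zeta|$, whatever $\Omega$ is. The identity for a difference of inverses then gives $\|C_W-C_T\|_F=o(\sqrt s)$.

By cyclicity, $\operatorname{tr}\Delta_Z(\zeta)$ and $\mathcal B(\Delta_Z(\zeta),\Delta_Z(\zeta'))$ are traces of products of at most four bounded $s\times s$ matrices. Each factor differs between the two models by $o(\sqrt s)$ in Frobenius norm, so the traces differ by $o(s)$.

Also, $\Delta_Z(\zeta)$ has rank at most $s$ and norm at most $2/|\operatorname{Im}\zeta|$. We may therefore apply dominated convergence in (11), with $g=1-\chi_\eta$ and with $g(x)=x-f(x)$. For large $N$, $g(Z)-g(Y_Z^\varepsilon)$ equals $\chi_\eta(Y_Z^\varepsilon)$ in the first case and $E_Z^\varepsilon:=f(Y_Z^\varepsilon)-\Theta_\varepsilon$ in the second. This proves both comparisons for $Y_Z^\varepsilon$ and $E_Z^\varepsilon$.

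Now let $\varepsilon<\eta/2$ and $R=\Theta-\Theta_\varepsilon$. Both $Y_Z$ and $Y_Z^\varepsilon$ have at most $\operatorname{rank}\Theta_{\eta/2}\le4r_*/\eta^2$ eigenvalues of modulus above $\lambda+\eta$. The differences $\chi_\eta(Y_Z)-\chi_\eta(Y_Z^\varepsilon)$ and $f(Y_Z)-f(Y_Z^\varepsilon)$ thus have rank $O_\eta(r_*)$, and by (11) they have norm $O_\eta(\varepsilon)+o(1)$. This settles the first assertion as $\varepsilon\to0$. It also gives

$$\begin{aligned}\mathcal B(E_Z)={}&\mathcal B(E_Z^\varepsilon)-2\mathcal B\big(f(Y_Z^\varepsilon)-\Theta_{\eta/2},R\big)\\&+2\mathcal B(\Theta_\varepsilon-\Theta_{\eta/2},R)+\mathcal B(R)+O_\eta(\varepsilon r_*)+o(r_*).\end{aligned}$$

The second term is $O_\eta(\varepsilon r_*)$, because its first argument has bounded norm and rank $O_\eta(r_*)$. The third and fourth terms are the same in both models. Let $\varepsilon\to0$. ∎

**Lemma A.5.** *Let $n\ge r_*$. Suppose that $V$ has $k\le n$ orthonormal columns and $Y_ZV=V\Lambda$, where $\Lambda$ is diagonal and $\||\Lambda|-\lambda\|=o(1)$. Then, for fixed $\eta$,*

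$$\mathcal B(E_Z+V\Lambda V^\top)=\mathcal B(E_Z)+k\lambda^2w(I)w(J)+o(n).$$

*Proof.* Split $V$ into $V_+$ and $V_-$ according to the sign of the eigenvalue.

*Step 1: the columns are approximate eigenvectors of the noise.* We show that

$$\|(\lambda\mp Z)V_\pm\|_F=o(\sqrt n).\tag{13}$$

The eigenvalue equation gives $\|\Theta_\varepsilon V_+-(\lambda-Z)V_+\|\le\varepsilon+o(1)$. Write $\Theta_\varepsilon V_+=UF$, so that $\|F\|\le C$. Let $G=(\lambda+\varepsilon-Z)^{-1}$. For large $N$ we have $\|G\|\le2/\varepsilon$, and $G(\lambda-Z)=1-\varepsilon G$. Hence $\|GUF\|\le6$.

Replacing $U^\top G^2U$ by its tree version changes $\operatorname{tr}(F^\top U^\top G^2UF)$ by $o(s)=o(n)$. By Lemma A.1(ii),

$$36n\ge\|GUF\|_F^2\ge c\varepsilon^{-1/2}\|F\|_F^2-o(n).$$

Thus $\|(\lambda-Z)V_+\|_F\le(C\varepsilon^{1/4}+o(1))\sqrt n$. Let $\varepsilon\to0$. The argument for $V_-$ is the same with signs reversed.

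*Step 2: their mass follows $w$.* Take a unit vector $y=y_++y_-$ with $y_\pm$ in the range of $V_\pm$. Apply the first inequality of Lemma A.2 to $y_\pm$ and the second to the pair $(y_+,y_-)$, with both signs of $t$. For small $t>0$ this gives

$$t|\langle y,[b]y\rangle|\le2\langle y_+,(\lambda-Z)y_+\rangle+2\langle y_-,(\lambda+Z)y_-\rangle+Ct^2+o(1).$$

Sum over an orthonormal eigenbasis of the compression of $[b]$ to the range of $V$. By (13), $t\|V^\top[b]V\|_1\le Ct^2n+o(n)$. Letting $t\to0$ shows that $\|V^\top\Pi_IV-w(I)\|_1=o(n)$, and similarly for $J$. Therefore

$$\mathcal B(V\Lambda V^\top)=\operatorname{tr}(V^\top\Pi_IV\Lambda V^\top\Pi_JV\Lambda)=k\lambda^2w(I)w(J)+o(n).$$

*Step 3: the cross term is negligible.* Fix $j$ and $\varepsilon$, and put $\pi_l(x)=((\lambda+x)/(2\lambda))^l$. Since $\lambda-x$ divides $1-\pi_l(x)$, (13) gives, for fixed $l$,

$$\|V_+^\top\Pi_IZ^jU\|_F\le\|\pi_l(Z)\Pi_IZ^jU\|_F+o(\sqrt n)=\|\pi_l(T)\Pi_IT^jU\|_F+o(\sqrt n).$$

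The columns of $\Pi_IT^jU$ have depth at most $j$. By Lemma A.1(i),

$$\|\Gamma_j\pi_l(T)\|^2\le C_j\sup_{|x|\le\lambda}(\lambda-x)\pi_l(x)^2\le C_j'/l.$$

Letting $l\to\infty$, and treating $V_-$ in the same way, we get $\|V^\top\Pi_IZ^jU\|_F=o(\sqrt n)$. By polynomial approximation, $Z^j$ may be replaced by $(\zeta-Z)^{-1}$ for fixed nonreal $\zeta$.

Now (12) gives $\mathcal B(\Delta_Z(\zeta),V\Lambda V^\top)=o(n)$. Dominated convergence in (11) gives $\mathcal B(E_Z^\varepsilon,V\Lambda V^\top)=o(n)$. Finally, $\|E_Z-E_Z^\varepsilon\|\le C_\eta\varepsilon+o(1)$ and $\|V\Lambda V^\top\|_1\le Cn$. Let $\varepsilon\to0$. ∎

*Proof of Theorem 4.4.* By (9) and Weyl's inequalities, when $d\ge q$ every discarded eigenvalue of $Y_W$ has modulus at most $2\lambda+\|W+D\|$. For the positive rule this uses $\Theta\succeq0$. Consequently $\tilde P_d/\sigma-\Theta_{2\lambda}$ has rank at most $2d$ and norm at most $C(1+\|W\|)$. Since $\|\Theta-\Theta_{2\lambda}\|_F^2\le Cr_*$,

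$$\mathcal L_d(I,J)\le C(1+\|W\|)^2(d+r_*).$$

The same argument on the tree gives $\sum\psi_{ij}\le C(q+r_*)$, and clearly $\sum\phi_{ij}(d)\le\lambda^2N$. The normalized maxima in the theorem are therefore uniformly integrable. It suffices to prove convergence on our fixed outcome, for an arbitrary sequence $d$ in the stated range. In doing so we may pass to further subsequences.

(a) Put $n=d+r_*$. By Lemma A.1(iii), a positive fraction of the eigenvalues of $Y_W$ exceed $\lambda-\delta$ for each $\delta>0$. Since $d=o(N)$, all retained eigenvalues have modulus at least $\lambda-o(1)$.

Call a quantity $x_{N,\eta}$ *negligible* if $\lim_{\eta\to0}\limsup_N|x_{N,\eta}|/n=0$. List the $d$ retained eigenvalues together with the $q$ outliers, and let $nF_N(x)$ count those of modulus at most $\lambda+x$. Along a subsequence, $F_N$ converges at all positive rationals to a bounded monotone function $F$. Choose $\delta_N\to0$ so slowly that $F_N(\delta_N)\to F(0+)$. Then the number of listed values with modulus in $(\lambda+\delta_N,\lambda+3\eta]$ is negligible.

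Let $V_Z$ collect the $k_Z$ listed eigenvectors of $Y_Z$ whose eigenvalues have modulus at most $\lambda+\delta_N$. Lemma A.5 applies to both $V_W$ and $V_T$.

By Lemma A.4 with $\eta/2$, the matrix $Y_W$ has at most $q+o(n)\le d+o(n)$ eigenvalues of modulus above $\lambda+\eta$. Either rule selects these before all others, so only $o(n)$ of them are discarded. It follows that

$$\begin{aligned}\tilde P_d/\sigma-\Theta&=E_W+V_W\Lambda_WV_W^\top+R_W,\\ \sum_az_av_av_a^\top-\Theta&=E_T+V_T\Lambda_TV_T^\top+R_T,\end{aligned}$$

where $R_W$ and $R_T$ have negligible rank and norm bounded uniformly in $\eta$. Also, $\operatorname{tr}\chi_\eta(Y_W)-(d-k_W)$ and $\operatorname{tr}\chi_\eta(Y_T)-(q-k_T)$ are negligible. By Lemma A.4, so is $k_W-k_T-(d-q)$.

Apply $\mathcal B$ to the two decompositions and use Lemmas A.4 and A.5. We find that

$$\mathcal L_d(I,J)-\sum_{I\times J}\psi_{ij}-(d-q)\lambda^2w(I)w(J)$$

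is negligible. It does not depend on $\eta$, so it is $o(n)$.

For the order of the total loss, let $E=\sum_az_av_av_a^\top-\Theta$. The Eckart–Young theorem gives $\|E\|_F^2\ge r_*-q$. The depth-one part of $v_a$ is $[m(z_a)]Lu_a$, and $|m_i(z_a)|\ge1/(2|z_a|)$. Hence

$$\|Ev_a\|^2\ge z_a^2\|v_a-u_a\|^2\ge\max\{c\|u_a\|^2,\lambda^2(1-\|u_a\|^2)\}\ge c'.$$

So $\|E\|_F^2\ge c'q$ as well, and $\|E\|_F^2+(d-q)\lambda^2\ge c(d+r_*)$.

(b) We may assume that the threshold defining $\mathcal K_d$ converges. Given $\eta>0$, choose $g\in C_c^\infty$, bounded uniformly in $\eta$, that for large $N$ agrees with $x-h_d(x)$ on $[-\lambda-1,\lambda+1]$ outside two intervals of length $\eta$.

The matrix $Y_W$ has $d+o(N)$ eigenvalues in $\mathcal K_d$. Therefore its discarded part $Y_W-\tilde P_d/\sigma$ differs from $g(Y_W)$ by a matrix of bounded norm and rank at most $C\eta N+o(N)$. By (11) and (12), $\|g(Y_W)-g(W)\|_F=o(\sqrt N)$. Hence

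$$\|\tilde P_d/\sigma-\Theta-(W-g(W))\|_F^2\le C\eta N+o(N).$$

By the trace comparison,

$$\mathcal B(W-g(W))=\sum_{i\in I}\|\Pi_J(T-g(T))e_i\|^2+o(N).$$

Finally, $\sum_i\|(T-g(T)-h_d(T))e_i\|^2\le C\eta N$ by Lemma A.1(iii). Let $\eta\to0$. ∎

*Proof of the sufficient conditions for (A3).* In case 1, uniqueness makes $w$ constant on blocks, so $w_i\le1/(N\rho_{\tau_i})$. In the other cases it suffices to bound $m$.

In case 2, $\sum_iw_i(Sm)_i=\lambda/2$, so $\min_i(Sm)_i\le\lambda/2$. If the variance ratio is at most $a<2$, then (8) gives $1/m_i\ge\lambda(1-a/2)$ for all $i$.

Case 3 follows an argument of [16]. We have $N^{-1}\sum_jm_j^2\le\kappa$, and then (8) gives $|1/m_i-1/m_j|\le C\operatorname{dist}(X_i,X_j)$. If $1/m_i\le a$, it follows that

$$\kappa\ge N^{-1}\sum_j\big(a+C\operatorname{dist}(X_i,X_j)\big)^{-2}.$$

For fixed $a$, the uniform law of large numbers makes the right side at least $c\log(1/a)-C$ for all $i$ and all large $N$, almost surely. This is impossible for small $a$. ∎

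*Proof of Lemma 4.1.* Here (A3) holds, $r_*\le K$, and $q\ge1$ for large $N$ by (9). Choose disjoint sets $I$ and $J$ of size at least $cN$ inside the blocks of $i$ and $j$. This is possible even if the two blocks coincide. By symmetry, $\mathrm{MSE}$, $\psi$, $\phi$ and $ww^\top$ are constant on $I\times J$, and equal to their values at $(i,j)$. Divide the conclusions of Theorem 4.4 by $|I||J|$. ∎

*Proof of Proposition 4.3.* Let $\theta_{\min}$ be the smallest nonzero $|\theta_a|$, and let $Z'$ be symmetric with $\|Z'\|<\theta_{\min}/2$. Then $Y=\Theta+Z'$ has exactly $r$ eigenvalues of modulus above $\|Z'\|$. Let $\hat H$ be their spectral projection.

We have $\|\Theta(1-\hat H)\|\le2\|Z'\|$. Since $H$ and $\hat H$ have equal rank, this implies $\|\hat H-H\|\le2\|Z'\|/\theta_{\min}$ and $\|(1-\hat H)\Theta(1-\hat H)\|\le4\|Z'\|^2/\theta_{\min}$. Thus

$$Y\hat H-\Theta=Z'-(1-\hat H)Y(1-\hat H)=HZ'+Z'H-HZ'H+R,\tag{14}$$

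where $R$ has rank at most $4r$ and norm at most $C\|Z'\|^2/\theta_{\min}$.

Take $Z'=T$. By (9), $q=r$ for large $N$. We have $HTH=0$. The operators $\Pi_IHT\Pi_J$ and $\Pi_ITH\Pi_J$ are orthogonal, because their ranges have different depths. Moreover,

$$\|\Pi_IHT\Pi_J\|_F^2=\sum_{I\times J}\sum_kH_{ik}^2S_{kj}.$$

This evaluates $\sum_{I\times J}\psi_{ij}$ up to $o(r)$. Apply Theorem 4.4(a), noting that $r_*\le r\le d$. ∎

*Proof of Theorem 4.2.* Part (a) is Lemma 4.1 divided by $S_{ij}$, since $q\le r$.

In (b), the hypothesis gives $\theta_{\min}\to\infty$. Apply Proposition 4.3 to the sets used for Lemma 4.1, and substitute

$$H_{ik}=\frac{Q_{\tau_i\tau_k}}{N\sqrt{\rho_{\tau_i}\rho_{\tau_k}}},\qquad w_i=\frac{\omega_{\tau_i}}{N\rho_{\tau_i}},\qquad\lambda^2=\frac{\lambda_B^2}{p}.$$

In (c), sufficiency follows from (b). If $d<r$, take disjoint $I,J$ each containing about half of every block. The $r$th singular value of the submatrix $P_{I\times J}$ is at least $cN$. By the Eckart–Young theorem, some off-diagonal pair has $\mathrm{MSE}_{ij}\ge c$, and hence $\mathrm{RE}_{ij}\ge c$.

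Suppose instead that $d\ge\alpha N$ along a subsequence, with $\alpha>0$. The numbers $\phi'_{ij}=\|\Pi_j(1-\Gamma_0)h_d(T)e_i\|^2$ depend only on $(\tau_i,\tau_j)$, and equal $\phi_{ij}(d)$ when $i\ne j$. Since $Te_i$ has depth one and squared norm at most $\kappa$,

$$\frac1N\sum_{i,j}\phi'_{ij}\ge\frac1{\kappa N}\sum_i\langle h_d(T)e_i,Te_i\rangle^2\ge\frac1\kappa\Big(\int_{\mathcal K_d}x^2\,d\mu\Big)^2\ge c\alpha^6.$$

The last step uses the density bound for $\mu$. By (a), some pair has relative efficiency bounded away from zero. By Theorem 4.4(b), the same holds for a data-driven dimension that exceeds $\alpha N$ with probability tending to one. Lemma A.1(iii) shows that a fixed threshold below the edge selects such a dimension. ∎

*Proof of (7).* Use (14) with $Z'=W+D$, and with $\tilde P_K/\sigma$ in place of $Y\hat H$. The bound on $R$ also holds when $\|Z'\|\ge\theta_{\min}/2$, because $\|\tilde P_K/\sigma-\Theta\|\le2\|Z'\|$ always. The moment bounds on $\|W\|$ use only the first half of (A2), and $D$ is now bounded. Hence $\mathbb E\|R\|_F^2\to0$, and symmetry gives $\mathbb ER_{ij}^2=o(N^{-2})$.

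Here $H$ averages over blocks and commutes with $D$. The $(i,j)$ entry of the linear part of (14) therefore has mean $-\sqrt{M/N}\,B_{ss}/(N\rho_s)$ and variance $(2+o(1))S_{ij}/(N\rho_s)$. Adding the squared mean to the variance and multiplying by $N/S_{ij}=N^2/\beta_{ss}$ gives (7). ∎
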